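# Optimal Singular Value Bounds for Low-Rank Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulesza et al. [2015] proved that, given exact statistics for all tests and histories, rank-$k$ spectral learning has weighted loss at most the sum of all the discarded squared singular values. We determine how far this bound can be improved. Suppose there are $m$ observations and the weighted system-dynamics matrix is compact. We show that the first $mk+1$ terms of the sum suffice for the same algorithm, and, nonconstructively, that the first $(m-1)k+1$ suffice for some rank-$k$ model. For every $m\ge2$ and $k\ge1$ we prove a matching lower bound: the second sum is the smallest continuous, monotone, homogeneous function of the discarded singular values that bounds the best rank-$k$ loss for all systems and weighting functions. When the weighting is a fixed exponential discount, all but its last term are still necessary.

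## 1 INTRODUCTION

A predictive state representation (PSR) describes a dynamical system through linear updates to a vector of predictions [Singh et al., 2004]. Spectral algorithms recover these updates from a singular value decomposition of observable statistics [Boots et al., 2010, Hsu et al., 2012]. The rank $k$ of the model is usually far below that of the system, and the resulting truncation can cause large errors [Kulesza et al., 2014].

Kulesza et al. [2015] showed that truncation is safe if the statistics are weighted and all tests and histories are used. The weighted squared loss is then at most $\sum_{i>k}\sigma_i^2$, where the $\sigma_i$ are the singular values of the weighted system-dynamics matrix. Balle et al. [2019] obtained the same bound for truncations of weighted automata. To our knowledge it remains the best general singular value bound on this loss when there are two or more observations.

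With a single observation much more is known. The theorem of Adamyan et al. [1971] gives a rank-$k$ model with loss at most $\sigma_{k+1}^2$, however long the remaining tail [Balle et al., 2021]. Lacroce et al. [2022] proposed a framework for extending this approach to larger alphabets, but left the construction of an approximation open. This raises the question of how much of the tail is really needed.

In this paper we answer that question. With $m$ observations, exact statistics, and a compact weighted matrix, we prove the bounds

$$
\sum_{i=k+1}^{(m+1)k+1}\sigma_i^2\quad\text{for spectral learning},\qquad\qquad
\sum_{i=k+1}^{mk+1}\sigma_i^2\quad\text{for the best rank-}k\text{ model}.
$$

The second reduces to $\sigma_{k+1}^2$ when $m=1$. For $m\ge2$ we show that it is asymptotically attained, for every choice of the relative sizes of its terms. The hard instances can be placed arbitrarily close to any discounted rank-$k$ system with full support. Attaining the last term uses a small perturbation of the weights, while the other terms can be attained by perturbing only the system. Among continuous, monotone, homogeneous bounds, the second is therefore optimal, and the first is within a factor of $m/(m-1)$ of optimal.

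Several earlier ideas enter the proofs. The first bound refines the telescoping argument of Kulesza et al. [2015]. The number $(m-1)k+1$ comes from the Schreier formula for one-sided ideals of a free algebra [Lewin, 1969]. A similar count appears in tensor-train truncation, which keeps $k$ of $mk$ directions at each step [Oseledets, 2011]. A tensor train may use new parameters at every step, whereas a PSR may not, and we overcome this with a fixed-point theorem. Topological arguments were used for related one-variable problems by Fisher and Micchelli [1980] and Baratchart and Seyfert [2002]; see also Baratchart et al. [2015]. We also use elementary forms of the wandering subspaces and Poisson kernels of Popescu [1989, 1999], and prove the facts we need about them.

Section 2 fixes notation and Section 3 describes the learning problem. Section 4 contains the upper and lower bounds, and Section 5 gives examples that separate them.

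## 2 BACKGROUND

Let $\mathcal O$ be a set of $m$ observations, $\mathcal O^*$ the set of finite sequences, and $\epsilon$ the empty sequence. A *system* is a nonnegative function $\Pr$ on $\mathcal O^*$ with $\Pr(\epsilon)=1$ and $\sum_o\Pr(xo)=\Pr(x)$. It has *full support* if $\Pr(x)>0$ for all $x$.

For $g:\mathcal O^*\to\mathbb R$, let $H_g$ be the matrix with rows indexed by tests $t\in\mathcal O^*$, columns indexed by histories $h\in\mathcal O^*$, and entries $g(ht)$. Counting the ways to split a sequence gives

$$
\|H_g\|_F^2=\sum_x(|x|+1)\,g(x)^2. \tag{1}
$$

The *system-dynamics matrix* is $H_{\Pr}$, and its rank is the *linear dimension* of the system.

We work in the real Hilbert space $\ell^2=\ell^2(\mathcal O^*)$, with coordinate vectors $\mathbf 1_x$. Define the shift $D_x$ by $(D_xu)(t)=u(xt)$. Every nonempty sequence has exactly one first observation, so $u\mapsto(u(\epsilon),(D_ou)_{o})$ is an isometry of $\ell^2$ onto $\mathbb R\oplus(\ell^2)^m$. In particular,

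$$
I=\mathbf 1_\epsilon\mathbf 1_\epsilon^\top+\sum_oD_o^\top D_o. \tag{2}
$$

### 2.1 Predictive State Representations

A PSR of rank $k$ is a triple $\mathcal B=(\boldsymbol b_*,\{B_o\},\boldsymbol b_\infty)$ with $\boldsymbol b_*,\boldsymbol b_\infty\in\mathbb R^k$ and $B_o\in\mathbb R^{k\times k}$. It computes

$$
g_{\mathcal B}(o_1\cdots o_n)=\boldsymbol b_\infty^\top B_{o_n}\cdots B_{o_1}\boldsymbol b_*. \tag{3}
$$

A function $g$ has this form exactly when $H_g$ has rank at most $k$ [see Balle et al., 2019, Theorem 2.1]. As is usual in spectral learning, predictions are not required to be nonnegative or normalized.

## 3 LOW-RANK SPECTRAL LEARNING

We follow the setting of Kulesza et al. [2015]. Given a weighting function $w:\mathcal O^*\to\mathbb R$, put $f(x)=w(x)\Pr(x)$. The *weighted system-dynamics matrix* is $\hat M=H_f$, and we write $f_h=D_hf$ for its columns. A *weighted PSR* predicts $\Pr(x)$ by $g_{\mathcal B}(x)/w(x)$, and its loss is

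$$
\mathcal L(\mathcal B)=\sum_x\big[f(x)-g_{\mathcal B}(x)\big]^2. \tag{4}
$$

This is the squared prediction error weighted by $w^2$, in a form that is also defined where $w$ vanishes. We write $\mathcal L_k^*$ for its infimum over weighted PSRs of rank $k$. Under a *discount* $w(x)=\gamma^{|x|}$, the division by $w$ can be absorbed into the $B_o$, so weighted PSRs are ordinary PSRs.

Suppose $\hat M$ is a compact operator on $\ell^2$ of rank at least $k$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, padded with zeros, and let $U_k$ contain $k$ leading left singular vectors. The spectral algorithm returns

$$
\boldsymbol b_*=U_k^\top f,\qquad B_o=U_k^\top D_o\hat M(U_k^\top\hat M)^+,\qquad \boldsymbol b_\infty^\top=\mathbf 1_\epsilon^\top\hat M(U_k^\top\hat M)^+ .
$$

Since $\hat M(U_k^\top\hat M)^+=U_k$, these parameters are

$$
\boldsymbol b_*=U_k^\top f,\qquad B_o=U_k^\top D_oU_k,\qquad \boldsymbol b_\infty=U_k^\top\mathbf 1_\epsilon. \tag{5}
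$$

### 3.1 Weighting Functions

Let $\bar w_n=\max_{|x|=n}|w(x)|$. Kulesza et al. [2015] assume

$$
\sum_n(n+1)\bar w_n^2<\infty. \tag{6}
$$

By Equation (1), this makes $\|\hat M\|_F$ finite and hence $\hat M$ compact. Our upper bounds need only compactness, which allows slightly heavier weights.

**Claim 1.** *If $n\bar w_n\to0$, then $\hat M$ is compact for every system. The converse holds when $w$ is a nonnegative, nonincreasing function of length.*

*Proof.* The block of $\hat M$ with tests of length $i$ and histories of length $j$ has Frobenius norm at most $\bar w_{i+j}$. The Hilbert matrix $[1/(i+j+1)]$ has norm $\pi$. Deleting the finitely many blocks with $i+j<n$ therefore leaves an operator of norm at most $\pi\sup_{l\ge n}(l+1)\bar w_l$, which tends to zero.

Conversely, take the system that always emits $a$. The unit vectors $v_n=n^{-1/2}\sum_{i<n}\mathbf 1_{a^i}$ tend weakly to zero, so compactness gives $n\bar w_{2n}\le v_n^\top\hat Mv_n\to0$. Monotonicity then gives $n\bar w_n\to0$. □

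## 4 ANALYSIS

We begin with two upper bounds. The first concerns the unmodified spectral algorithm.

**Theorem 1.** *Assume that $\hat M$ is compact and has rank at least $k$. The weighted PSR in Equation (5) satisfies*

$$
\mathcal L(\mathcal B)\le\sum_{i=k+1}^{(m+1)k+1}\sigma_i^2 .
$$

**Theorem 2.** *Under the same assumptions, there exists a weighted PSR $\mathcal B$ of rank $k$ with*

$$
\mathcal L(\mathcal B)\le\sum_{i=k+1}^{mk+1}\sigma_i^2 .
$$

Neither proof uses the fact that $f$ comes from a system. Both theorems hold for any real function with a compact Hankel matrix, and so also apply to approximate minimization of weighted automata.

The count in Theorem 2 has a simple interpretation. A deterministic automaton with $k$ states has $mk$ transitions and one initial arrow. At least $k$ of these are needed to reach its own states. This leaves at most $(m-1)k+1$ through which a sequence can leave the modeled part of a larger system. A sequence should be charged once, when it leaves, whereas the full tail charges it at every discarded state that it visits.

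To make this precise, define

$$
\Phi(X)=\mathbf 1_\epsilon\mathbf 1_\epsilon^\top+\sum_oD_o^\top XD_o,\qquad Q=\hat M\hat M^\top .
$$

Under the isometry of Section 2, $\Phi(X)$ is the block-diagonal operator $1\oplus X\oplus\cdots\oplus X$. Thus $\Phi$ preserves orthogonal projections and the inequalities $0\preceq X\preceq I$. For finite-rank $X$, we also have $\operatorname{tr}\Phi(X)=1+m\operatorname{tr}X$.

**Lemma 1.** *For every symmetric $X$ of finite rank,*

$$
f^\top(I-X)f=\operatorname{tr}\big(Q(\Phi(X)-X)\big).
$$

*Proof.* Since $\hat M$ is bounded and $X$ has finite rank, the series $\operatorname{tr}(QX)=\sum_hf_h^\top Xf_h$ converges absolutely. Using $f_h(\epsilon)=f(h)$ and $D_of_h=f_{ho}$,

$$
\operatorname{tr}(Q\Phi(X))=\sum_hf(h)^2+\sum_{h,o}f_{ho}^\top Xf_{ho}=\|f\|^2+\operatorname{tr}(QX)-f^\top Xf. \qquad\square
$$

The next lemma is a form of the maximum principle of Fan [1949].

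**Lemma 2.** *Suppose $Z$ has finite rank, $0\preceq Z\preceq I$, $U_k^\top ZU_k=0$, and $\operatorname{tr}Z\le q$ for an integer $q$. Then $\operatorname{tr}(QZ)\le\sum_{i=k+1}^{k+q}\sigma_i^2$.*

*Proof.* We have $\operatorname{tr}(QZ)=\sum_i\sigma_i^2z_i$, where $z_i=u_i^\top Zu_i$ and $u_i$ is the $i$th left singular vector. The $z_i$ lie in $[0,1]$, vanish for $i\le k$, and sum to at most $q$. The bound follows because the $\sigma_i$ are nonincreasing. □

*Proof of Theorem 1.* Let $W=U_kU_k^\top$. Embed the states of the learned model in $\ell^2$ by setting

$$
a_\epsilon=Wf,\qquad a_{xo}=WD_oa_x .
$$

By Equation (5), $g_{\mathcal B}(x)=a_x(\epsilon)$. The error on $x$ is therefore $d_x(\epsilon)$, where $d_x=f_x-a_x$. Equation (2) gives $d_x(\epsilon)^2=\|d_x\|^2-\sum_o\|D_od_x\|^2$. Summing over $|x|\le n$ and dropping the negative terms at length $n$,

$$
\sum_{|x|\le n}d_x(\epsilon)^2\le\|d_\epsilon\|^2+\sum_{|x|<n}\sum_o\big(\|d_{xo}\|^2-\|D_od_x\|^2\big). \tag{7}
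$$

The vectors $d_{xo}=D_of_x-WD_oa_x$ and $D_od_x=D_of_x-D_oa_x$ have the same image under $W$. Their images under $I-W$ are $(I-W)D_of_x$ and $(I-W)D_o(f_x-a_x)$. Introduce the orthogonal projection

$$
R=I-\Phi(W)=\sum_oD_o^\top(I-W)D_o .
$$

The inner sum in Equation (7) then equals $\|Rf_x\|^2-\|Rf_x-Ra_x\|^2$.

All the vectors $Ra_x$ lie in the range of $RU_k$, which has dimension at most $k$. Let $\Pi$ be the orthogonal projection onto this range, so that $\Pi R=R\Pi=\Pi$. The point of this range nearest to $Rf_x$ is $\Pi f_x$, and hence

$$
\|Rf_x\|^2-\|Rf_x-Ra_x\|^2\le\|\Pi f_x\|^2 .
$$

Letting $n\to\infty$ in Equation (7) and applying Lemma 1,

$$
\mathcal L(\mathcal B)\le f^\top(I-W)f+\operatorname{tr}(Q\Pi)=\operatorname{tr}(QZ),\qquad Z=\Phi(W)+\Pi-W. \tag{8}
$$

The projections $\Phi(W)$ and $\Pi$ have orthogonal ranges, so their sum is a projection of rank at most $mk+1+k$. Its range contains the columns of $U_k$, because

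$$
(\Phi(W)+\Pi)U_k=\Phi(W)U_k+RU_k=U_k .
$$

Thus $Z$ is an orthogonal projection of rank at most $mk+1$ with $ZU_k=0$. Lemma 2 completes the proof. □

The term $\Pi$ in Equation (8) arises because the shifts need not preserve the leading singular subspace. To remove it, we replace $W$ by an operator $X$ that is built from a PSR and satisfies $X\preceq\Phi(X)$. A fixed-point argument then makes $\Phi(X)-X$ vanish on $U_k$.

*Proof of Theorem 2.* Let $\mathcal C$ be the compact convex set of $k\times(mk+1)$ matrices of spectral norm at most one. Write $C\in\mathcal C$ in blocks as $[\,c\ \ (A_o)_o\,]$, with $c\in\mathbb R^k$ and $A_o\in\mathbb R^{k\times k}$. Define $K:\ell^2\to\mathbb R^k$ and $J:\ell^2\to\mathbb R^{mk+1}$ by

$$
K\mathbf 1_{o_1\cdots o_n}=A_{o_1}\cdots A_{o_n}c,\qquad Ju=\big(u(\epsilon),(KD_ou)_o\big).
$$

On finitely supported vectors we have $K=CJ$. Consequently $\|Ku\|^2\le u(\epsilon)^2+\sum_o\|KD_ou\|^2$. Induction on the length of the longest sequence in the support, together with Equation (2), gives $\|Ku\|\le\|u\|$. So $K$ and $J$ extend to contractions on $\ell^2$, and

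$$
K=CJ,\qquad J^\top J=\Phi(K^\top K).
$$

Put $X=K^\top K$ and

$$
Z=\Phi(X)-X=J^\top(I-C^\top C)J .
$$

Then $0\preceq X\preceq I$ and $0\preceq Z\preceq I$. Since $X$ has rank at most $k$,

$$
\operatorname{tr}Z=1+(m-1)\operatorname{tr}X\le(m-1)k+1. \tag{9}
$$

The PSR with $\boldsymbol b_*=Kf$, $B_o=A_o^\top$, and $\boldsymbol b_\infty=c$ computes $Xf$. By Lemma 1, its loss satisfies

$$
\mathcal L(\mathcal B)=\|(I-X)f\|^2\le f^\top(I-X)f=\operatorname{tr}(QZ). \tag{10}
$$

By Lemma 2, it remains only to find $C\in\mathcal C$ for which $U_k^\top ZU_k=0$.

For finitely supported $u$, the vector $Ku$ is a polynomial in the entries of $C$. Since $\|K\|\le1$ throughout $\mathcal C$, for any $u\in\ell^2$ it is a uniform limit of polynomials. Hence the $(mk+1)\times k$ matrix $G(C)=JU_k$ is continuous in $C$. For $\eta>0$, the map

$$
C\mapsto\big(G(C)^\top G(C)+\eta I\big)^{-1/2}G(C)^\top
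$$

is continuous and sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $C_\eta$. At this point, writing $S=G^\top G$,

$$
0\preceq U_k^\top ZU_k=G^\top(I-C_\eta^\top C_\eta)G=S-S(S+\eta I)^{-1}S\preceq\eta I .
$$

Choose a sequence $\eta\to0$ along which $C_\eta$ converges. Since $G(C)^\top(I-C^\top C)G(C)$ is continuous in $C$, it vanishes at the limit. □

### 4.1 A Matching Lower Bound

We now show that no term of Theorem 2 can be removed or given a smaller coefficient. From here on let $m\ge2$ and

$$
p=(m-1)k+1 .
$$

**Theorem 3.** *Let $0<\gamma<1$, and let $\Pr_0$ be any system with full support and linear dimension $k$. Let $s_1\ge\cdots\ge s_p\ge0$ with $s_1>0$, and put $s_i=0$ for $i>p$. There are systems $\Pr_n$, positive weighting functions $w_n$ satisfying Equation (6), and positive scales $\delta_n\to0$ such that the singular values and optimal loss of the $n$th problem satisfy*

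$$
\sum_{i\ge1}\Big(\frac{\sigma_{k+i}}{\delta_n}-s_i\Big)^2\to0,\qquad\frac{\mathcal L_k^*}{\delta_n^2}\to\sum_{i=1}^ps_i^2. \tag{11}
$$

*The ratios $\Pr_n(x)/\Pr_0(x)$ and $w_n(x)/\gamma^{|x|}$ tend to one uniformly in $x$. If $s_p=0$, we can take $w_n(x)=\gamma^{|x|}$ exactly.*

A suitable $\Pr_0$ exists for every $k$. For example, mix $k$ i.i.d. sources with full support that give distinct probabilities to one observation $a$. The linear dimension is at most $k$, and the submatrix $[\Pr_0(a^{i+j})]_{0\le i,j<k}$ is invertible by a Vandermonde factorization.

**Corollary 1.** *Fix $m\ge2$ and $k\ge1$. Let $\tau$ be a function on nonnegative, nonincreasing, square-summable sequences that is continuous in the $\ell^2$ norm, coordinatewise nondecreasing, and homogeneous of degree two. If $\mathcal L_k^*\le\tau(\sigma_{k+1},\sigma_{k+2},\dots)$ for all systems and all weighting functions satisfying Equation (6), then*

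$$
\tau(s)\ge s_1^2+\cdots+s_p^2\quad\text{for every }s .
$$

*If the bound is assumed only for one discount $\gamma^{|x|}$ with $0<\gamma<1$, then $\tau(s)\ge s_1^2+\cdots+s_{p-1}^2$.*

*Proof.* By monotonicity it suffices to treat sequences that vanish after position $p$, or $p-1$ in the second case. For nonzero $s$, apply the assumed bound to the problems in Theorem 3, divide by $\delta_n^2$, and take the limit. □

The statement with $p$ terms concerns weighted PSRs, the class used in Theorems 1 and 2. The statement with $p-1$ terms also applies to ordinary PSRs, since the two classes coincide under a discount.

To prove Theorem 3, we construct $p$ orthogonal directions in which a rank-$k$ model cannot move to first order. Let $f^\circ(x)=\gamma^{|x|}\Pr_0(x)$. This function is summable, and $H_{f^\circ}$ has rank $k$. Let $E\subset\ell^2$ be its column space and $E'\subset\ell^2$ its row space. The space $E$ is invariant under each $D_o$. The space $E'$ is invariant under each opposite shift $D_o'$, defined by $(D'_ou)(h)=u(ho)$.

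Define

$$
F=\{u\in\ell^2: D_ou\in E\text{ for all }o\},\qquad N=F\cap E^\perp .
$$

By the isometry of Section 2, $\dim F=mk+1$. Since $E\subseteq F$, we have $\dim N=p$. Define $N'$ in the same way from $E'$ and the $D'_o$. Choose orthonormal bases $\beta_1,\dots,\beta_p$ of $N$ and $\alpha_1,\dots,\alpha_p$ of $N'$. We combine them using the concatenation product

$$
(u*v)(x)=\sum_{x=yz}u(y)v(z).
$$

**Lemma 3.** *The maps $u\mapsto u*\beta_i$ are isometries of $\ell^2$ with mutually orthogonal ranges, and so are the maps $u\mapsto\alpha_i*u$. For $g\in\ell^2$,*

$$
\langle g,\alpha_i*\beta_i\rangle=\sum_h\alpha_i(h)\,\langle D_hg,\beta_i\rangle. \tag{12}
$$

*Proof.* The vectors $\mathbf 1_y*\beta_i$ and $\mathbf 1_{y'}*\beta_j$ have disjoint supports unless one of $y,y'$ is a prefix of the other. If $y'=yz$, their inner product is $\langle D_z\beta_i,\beta_j\rangle$. For $z\ne\epsilon$ this vanishes, because $D_z\beta_i\in E$. So the family $\{\mathbf 1_y*\beta_i\}_{y,i}$ is orthonormal.

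The expansion $u*\beta_i=\sum_yu(y)\,(\mathbf 1_y*\beta_i)$ now gives the first assertion and Equation (12). Reversing all sequences gives the assertion for the $\alpha_i$. □

**Lemma 4.** *There are constants $r,c_0>0$, depending only on $f^\circ$, such that every $g$ with $\operatorname{rank}H_g\le k$ and $\|g-f^\circ\|\le r$ satisfies*

$$
|\langle g,\alpha_i*\beta_i\rangle|\le c_0\|g-f^\circ\|^2\qquad(1\le i\le p).
$$

*Proof.* Choose tests $t_1,\dots,t_k$ and histories $h_1,\dots,h_k$ for which $[f^\circ(h_bt_a)]_{a,b}$ is invertible. For small $r$, the matrix $\Gamma=[g(h_bt_a)]_{a,b}$ has a uniformly bounded inverse. Since $H_g$ has rank at most $k$,

$$
g(ht)=\sum_{a,b}g(h_bt)\,[\Gamma^{-1}]_{ba}\,g(ht_a).
$$

Substituting into Equation (12),

$$
\langle g,\alpha_i*\beta_i\rangle=\sum_{a,b}\big\langle g(h_b\,\cdot),\beta_i\big\rangle\,[\Gamma^{-1}]_{ba}\,\big\langle g(\cdot\,t_a),\alpha_i\big\rangle .
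$$

Both inner products on the right vanish when $g=f^\circ$, since $\beta_i\perp E$ and $\alpha_i\perp E'$. Each is therefore at most $\|g-f^\circ\|$ in absolute value. □

We will perturb $f^\circ$ in the direction

$$
\psi=\sum_{i=1}^ps_i\,\alpha_i*\tilde\beta_i,\qquad\tilde\beta_i=\beta_i-\beta_i(\epsilon)f^\circ .
$$

Note that $\tilde\beta_i\in F$ and $\tilde\beta_i(\epsilon)=0$. The second property will let us preserve total probability. Let $\Lambda$ and $\Lambda'$ be the orthogonal projections onto $E^\perp$ and $E'^\perp$.

**Lemma 5.** *The matrix $H_\psi$ has finite rank and finite Frobenius norm, and*

$$
\Lambda H_\psi\Lambda'=\sum_{i=1}^ps_i\,\beta_i\alpha_i^\top. \tag{13}
$$

*Proof.* Fix $i$ and omit it from the notation. A split of $ht$ falls at, before, or after the boundary between $h$ and $t$. Hence

$$
(\alpha*\tilde\beta)(ht)=\alpha(h)\tilde\beta(t)+\sum_{\substack{h=yz\\ z\ne\epsilon}}\alpha(y)\tilde\beta(zt)+\sum_{\substack{t=zy\\ z\ne\epsilon}}\alpha(hz)\tilde\beta(y).
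$$

Write this as $H_{\alpha*\tilde\beta}=\tilde\beta\alpha^\top+T+T'$.

Every column of $T$ lies in $E$. Every row of $T$ has the form $\alpha*u$ with $u\in\ell^2$, and so is square-summable by Lemma 3. The norm of a vector in $E$ is at most a constant times the norm of $k$ suitably chosen coordinates. It follows that $\|T\|_F<\infty$.

Similarly, every row of $T'$ lies in $E'$, and every column has the form $u*\tilde\beta$ with $u\in\ell^2$. These columns are square-summable by Lemma 3 and the inequality $\|u*f^\circ\|\le\|u\|\,\|f^\circ\|_1$. So $\|T'\|_F<\infty$ as well.

Both $T$ and $T'$ have rank at most $k$. Finally, $\Lambda T=0$, $T'\Lambda'=0$, $\Lambda\tilde\beta=\beta$, and $\Lambda'\alpha=\alpha$. Summing over $i$ gives Equation (13). □

*Proof of Theorem 3.* We first construct the problems, then find their singular values, and finally bound their loss.

**The problems.** Let $\psi_n$ agree with $\psi$ on sequences of length at most $n$, and extend it by

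$$
\psi_n(xy)=\psi(x)\,\frac{f^\circ(xy)}{f^\circ(x)}\qquad(|x|=n).
$$

The matrix $H_{\psi_n}$ has finite rank, since all but finitely many of its columns lie in $E$. Because $\sum_{|y|=j}(f^\circ(xy)/f^\circ(x))^2\le\gamma^{2j}$,

$$
\sum_{|x|>n}(|x|+1)\psi_n(x)^2\le\sum_{|x|=n}\psi(x)^2\sum_{j\ge1}(n+j+1)\gamma^{2j}.
$$

The right side tends to zero, since $\sum_x(|x|+1)\psi(x)^2$ is finite by Lemma 5. Equation (1) now gives $\|H_{\psi_n}-H_\psi\|_F\to0$, and in particular $\psi_n\to\psi$ in $\ell^2$.

The ratio $\psi_n/f^\circ$ takes finitely many values. We can therefore choose $\delta_n\to0$ so that

$$
\rho_n=1+\delta_n\psi_n/f^\circ
$$

lies between $1/2$ and $2$ and tends uniformly to one. The weighted function of the $n$th problem will be

$$
f=\rho_nf^\circ=f^\circ+\delta_n\psi_n .
$$

For general $s$, we obtain it by taking $\Pr_n=\Pr_0$ and $w_n(x)=\gamma^{|x|}\rho_n(x)$.

When $s_p=0$, we instead take $w_n(x)=\gamma^{|x|}$ and $\Pr_n=\rho_n\Pr_0$, and must check that $\Pr_n$ is a system. Call $u$ *consistent* if $\sum_ou(xo)=\gamma u(x)$ for all $x$. Every element of $E$ is consistent, so every element of $F$ satisfies this equation for all $x\ne\epsilon$. The consistent elements of $N$ thus form a subspace of codimension at most one. Choose the basis of $N$ so that $\beta_1,\dots,\beta_{p-1}$ lie in this subspace. For $i<p$, the function $\tilde\beta_i$ is then consistent and vanishes at $\epsilon$, which gives

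$$
\sum_o(\alpha_i*\tilde\beta_i)(xo)=\sum_{x=yz}\alpha_i(y)\sum_o\tilde\beta_i(zo)=\gamma\,(\alpha_i*\tilde\beta_i)(x).
$$

Hence $\psi$ is consistent and vanishes at $\epsilon$, and the same holds for $\psi_n$. So $f$ is positive and consistent with $f(\epsilon)=1$, and $\Pr_n$ is a system.

**The singular values.** We use the usual Schur complement argument for small singular values [cf. Stewart, 1984]. Write $\hat M=H_{f^\circ}+\delta_nH_{\psi_n}$ in blocks $M_{ab}$, as a map from $E'\oplus E'^\perp$ to $E\oplus E^\perp$. The block $M_{11}$ converges to an invertible $k\times k$ matrix, and the other blocks have Frobenius norm $O(\delta_n)$. For large $n$,

$$
\hat M=\begin{bmatrix}I&0\\M_{21}M_{11}^{-1}&I\end{bmatrix}\begin{bmatrix}M_{11}&0\\0&S_n\end{bmatrix}\begin{bmatrix}I&M_{11}^{-1}M_{12}\\0&I\end{bmatrix},
$$

where $S_n=M_{22}-M_{21}M_{11}^{-1}M_{12}$.

The outer factors and their inverses have norm $1+O(\delta_n)$. The $k$ largest singular values of the middle factor eventually come from $M_{11}$. Therefore $\sigma_{k+i}=(1+O(\delta_n))\,\sigma_i(S_n)$, uniformly in $i$.

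Moreover, $S_n/\delta_n$ converges in Frobenius norm to the matrix in Equation (13), whose singular values are the $s_i$. For finite-rank operators, $\sum_i(\sigma_i(A)-\sigma_i(A'))^2\le\|A-A'\|_F^2$ [Mirsky, 1960]. This proves the first limit in Equation (11).

**The loss.** Put $\phi=\sum_is_i\,\alpha_i*\beta_i$. Lemma 3 gives $\|\phi\|^2=\sum_is_i^2$. Equations (12) and (13) give

$$
\langle f^\circ,\phi\rangle=0,\qquad\langle\psi,\phi\rangle=\sum_is_i\,\beta_i^\top H_\psi\alpha_i=\|\phi\|^2 .
$$

The function $f^\circ$ is itself computed by a rank-$k$ PSR. In evaluating $\mathcal L_k^*$, we may therefore restrict attention to models $g$ with $\|f-g\|\le\delta_n\|\psi_n\|$. These satisfy $\|g-f^\circ\|\le2\delta_n\|\psi_n\|$, so Lemma 4 gives $\langle g,\phi\rangle=O(\delta_n^2)$, uniformly in $g$. By Cauchy–Schwarz,

$$
\|f-g\|\,\|\phi\|\ge\langle f-g,\phi\rangle=\delta_n\langle\psi_n,\phi\rangle-O(\delta_n^2)=\delta_n\big(\|\phi\|^2-o(1)\big).
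$$

Hence $\liminf\mathcal L_k^*/\delta_n^2\ge\sum_is_i^2$. Theorem 2 and the first limit in Equation (11) give the matching upper bound. □

## 5 EXAMPLES

Two explicit rank-one problems show (a) that Theorem 1 can improve on the full tail by an arbitrarily large factor, and (b) that spectral learning does not always attain the bound of Theorem 2.

### 5.1 A Delayed Copy

Let $\mathcal O=\{+1,-1\}$ and $n\ge2$. Consider a system that emits independent fair signs, except that observation $n$ repeats the first observation. Use any discount $0<\gamma<1$. Then $f=\kappa+\xi$, where

$$
\kappa(x)=(\gamma/2)^{|x|},\qquad\xi(x)=\kappa(x)\,x_1x_n\,\mathbb I(|x|\ge n).
$$

Let $s=\|\xi\|$, so that a model ignoring the copy has loss $s^2$. Sorting the columns of $\hat M$ by history length gives

$$
\hat M=\kappa f^\top+\xi\mathbf 1_\epsilon^\top+\sum_{j=1}^{n-1}y_jz_j^\top,
$$

where $y_j(t)=\kappa(t)\,t_{n-j}\,\mathbb I(|t|\ge n-j)$ and $z_j(h)=\kappa(h)\,h_1\,\mathbb I(|h|=j)$.

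The vectors $\kappa,\xi,y_1,\dots,y_{n-1}$ are orthogonal. The $z_j$ are orthogonal to one another and to $f$ and $\mathbf 1_\epsilon$. Also,

$$
\|y_j\|^2\|z_j\|^2=(\gamma^2/2)^n\|\kappa\|^2=s^2 .
$$

The remaining part $\kappa f^\top+\xi\mathbf 1_\epsilon^\top$ has one singular value at least $\|\kappa\|\|f\|>s$ and one at most $s$. Therefore $\sigma_2=\cdots=\sigma_n=s$. At rank one the full tail is at least $(n-1)s^2$, while Theorem 1 bounds the loss of the same learned model by $3s^2$, whatever the delay.

### 5.2 Suboptimality of Spectral Learning

**Claim 2.** *For every $m\ge2$ there are a system and a weighting function depending only on length such that $\sigma_2=\cdots=\sigma_{m+2}=1$ and rank-one spectral learning has loss $m+(m+1)^{-2}$.*

*Proof.* Let the system choose an observation uniformly and repeat it forever. Give weight $m-1$ to length zero, weight $m$ to length two, and weight zero to all other lengths. With $v=m^{-1/2}\sum_o\mathbf 1_{oo}$, we have $f=(m-1)\mathbf 1_\epsilon+\sqrt m\,v$ and

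$$
\hat M=(m-1)\mathbf 1_\epsilon\mathbf 1_\epsilon^\top+\sqrt m\,(\mathbf 1_\epsilon v^\top+v\mathbf 1_\epsilon^\top)+\sum_o\mathbf 1_o\mathbf 1_o^\top .
$$

This symmetric matrix has nonzero eigenvalues $m$, $-1$, and $1$, the last with multiplicity $m$. Its leading eigenvector is $(\sqrt m\,\mathbf 1_\epsilon+v)/\sqrt{m+1}$.

Equation (5) gives $B_o=0$ and $g_{\mathcal B}(\epsilon)=m^2/(m+1)$. The empty sequence contributes $(m+1)^{-2}$ to the loss, and each of the $m$ sequences $oo$ contributes one. □

Here the bound of Theorem 2 equals $m$. Thus the model in that theorem cannot in general be the spectral one, and at $k=1$ the last term of Theorem 1 cannot be deleted.

## 6 CONCLUSION

The bound of Kulesza et al. [2015] can be shortened to $mk+1$ terms for spectral learning and to $(m-1)k+1$ terms for the best rank-$k$ weighted PSR. For $m\ge2$, the latter is optimal in the sense of Corollary 1, and the former is within a factor of $m/(m-1)$ of it. We have not determined the exact worst case of spectral learning within this factor. We also leave open whether a model attaining the optimal bound can be computed efficiently.

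## References

V. M. Adamyan, D. Z. Arov, and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik*, 15:31–73, 1971.

Borja Balle, Prakash Panangaden, and Doina Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 29(9):1444–1478, 2019. arXiv:1711.05994.

Borja Balle, Clara Lacroce, Prakash Panangaden, Doina Precup, and Guillaume Rabusseau. Optimal spectral-norm approximate minimization of weighted finite automata. In *ICALP*, 2021. arXiv:2102.06860.

Laurent Baratchart and Fabien Seyfert. An $L^p$ analog to AAK theory for $p\ge2$. *Journal of Functional Analysis*, 191, 2002.

Laurent Baratchart, Sylvain Chevillard, and Tao Qian. Minimax principle and lower bounds in $H^2$-rational approximation. arXiv:1501.01161, 2015.

Byron Boots, Sajid M. Siddiqi, and Geoffrey J. Gordon. Closing the learning-planning loop with predictive state representations. In *AAMAS*, 2010.

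Ky Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35, 1949.

Stephen D. Fisher and Charles A. Micchelli. The $n$-width of sets of analytic functions. *Duke Mathematical Journal*, 47, 1980.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

Alex Kulesza, Raj Rao Nadakuditi, and Satinder Singh. Low-rank spectral learning. In *AISTATS*, 2014.

Alex Kulesza, Nan Jiang, and Satinder Singh. Low-rank spectral learning with weighted loss functions. In *AISTATS*, 2015.

Clara Lacroce, Prakash Panangaden, and Guillaume Rabusseau. Towards an AAK theory approach to approximate minimization in the multi-letter case. arXiv:2206.00172, 2022.

Jacques Lewin. Free modules over free algebras and free group algebras: The Schreier technique. *Transactions of the American Mathematical Society*, 145, 1969.

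Leon Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11, 1960.

Ivan V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5), 2011.

Gelu Popescu. Isometric dilations for infinite sequences of noncommuting operators. *Transactions of the American Mathematical Society*, 316, 1989.

Gelu Popescu. Poisson transforms on some $C^*$-algebras generated by isometries. *Journal of Functional Analysis*, 161, 1999.

Satinder Singh, Michael R. James, and Matthew R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. In *UAI*, 2004.

G. W. Stewart. A second order perturbation expansion for small singular values. *Linear Algebra and its Applications*, 56, 1984.
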